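# How Far Does Variance-Reduced Conformal Training Travel on a Fixed Sample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal training (`ConfTr`) differentiates through a sample quantile, and its gradient variance does not vanish as the sample grows. Variance-reduced conformal training (`VR-ConfTr`) instead averages the score gradients of the $m$ samples nearest the quantile. Its analysis concerns one fixed parameter. In this paper, we study what happens when the same $n$ calibration samples are used at every step, so that the remaining error becomes a fixed feature of the update field. For large $m$ and small steps, we prove that training freezes at distance $e^{(I+o(1))m}/n$ from its starting point, where $I$ is an explicit large-deviation rate of the `ConfTr` gradient. Training therefore makes macroscopic progress above the sharp threshold $m=(\log n)/I$. We also count the spurious traps of the update field. With $d$ parameters, they disappear only at $m=d(\log n)/I$. Between the two thresholds there are polynomially many traps near the starting point, and training escapes past them.

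## 1 Introduction

Consider a classification task with data $Z=(X,Y)$ and a conformity score $E_\theta(Z)$, $\theta\in\mathbb R^d$. Conformal prediction returns the labels whose scores exceed an empirical quantile $\hat\tau(\theta)$. The `ConfTr` method [1] trains $\theta$ to make these sets small. Noorani et al. [2] showed that the gradient of $\hat\tau$, which comes from a single sample, has non-vanishing variance. Their `VR-ConfTr` method averages over a window around the quantile, selected by an $\varepsilon$-threshold or by $m$-ranking.

Variance is a natural measure of error when each step receives new data. When the calibration set is reused, as in full-batch training, returning to the same $\theta$ returns the same error. An unrepresentative window can then hold the iterates forever, even where the population gradient is far from zero. This leads us to the following questions:

> *How far does `VR-ConfTr` move on a fixed calibration set?*
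> *Must the window be large enough to remove every trap?*

We answer both with sharp exponential rates. The answer to the second is no whenever $d\ge2$.

### 1.1 Contributions

**The distance travelled.** We determine the exponential rate of the total displacement. This gives the critical window size for escaping a neighborhood of the initialization, including its constant.

**The number of traps.** We determine the exponent of the number of traps, with high probability. Removing all of them takes a window $d$ times larger than escaping does.

**Ranking versus thresholding.** The rate is $I$ for $m$-ranking and $1-e^{-I}<I$ for an $\varepsilon$-threshold with the same mean window size. Ranking, which [2] adopts for ease of tuning, is thus strictly harder to trap.

### 1.2 Related Works

**Quantile gradients and conformal training.** The formula for a quantile gradient as a conditional expectation is due to Hong [3], and Liu and Hong [4] study kernel estimators of it. These results, like the variance bounds in [2], hold at a fixed parameter. Shi et al. [5] bound the error in the value of the conformal loss. Peña-Ordieres et al. [6] observe that empirical quantiles create artificial local minima, and prove consistency of the global minimizers of a smoothed problem. These results do not determine how much smoothing a local method needs.

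**Logarithmic windows.** Averages over windows of order $\log n$ fail to converge uniformly, as described by the Erdős–Rényi law [7] and its functional versions [8]. Larger windows restore uniform consistency [9]. This is the closest earlier mathematics, and it suggests our threshold for $d=1$. For $d\ge2$, the data steer the trajectory, and an atypical window need not stop it.

**Random landscapes.** Smooth empirical risks inherit the population landscape under suitable conditions [10]. For nonsmooth phase retrieval, Wang et al. [11] prove that spurious minima appear near population saddles with probability bounded away from zero, and find numerically that a subgradient method usually avoids them. Sarao Mannelli et al. [12] use methods of statistical physics to argue that gradient flow succeeds before spurious minima disappear in a spiked matrix-tensor model. We prove such a separation for conformal training, with both thresholds sharp. The idea that a drifting trajectory keeps meeting fresh randomness is classical [13].

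## 2 Problem Formulation

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and write $G_\theta=\partial E_\theta/\partial\theta$. Let $\tau(\theta)$ be the $\alpha$-quantile of $E_\theta(Z)$, and let $\hat\tau(\theta)$ be the $k$-th smallest sample score, $k=\lceil\alpha n\rceil$. The conformal risk is $L(\theta)=\Phi(\theta,\tau(\theta))$, where $\Phi(\theta,t)$ is the smoothed size loss at threshold $t$, including any monotone transform and regularizer.

The *window* at $\theta$ is one of the following:

- **Ranking:** the $m$ samples with the smallest $|E_\theta(Z_i)-\hat\tau(\theta)|$, with ties broken by index.
- **Threshold:** the samples with $|E_\theta(Z_i)-\hat\tau(\theta)|\le\varepsilon$.

Let $\hat\eta(\theta)$ be the average of $G_\theta(Z_i)$ over the window. Full-batch `VR-ConfTr` is the iteration
$$\theta_{j+1}=\theta_j+\gamma_jF(\theta_j),\qquad F(\theta)=-\partial_\theta\Phi_n(\theta,\hat\tau(\theta))-\partial_t\Phi_n(\theta,\hat\tau(\theta))\,\hat\eta(\theta).\tag{1}$$
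Here $\Phi_n$ estimates $\Phi$ from an independent prediction sample, on which we condition. The dimension $d$ and the initialization $\theta_0$ are fixed. Put $z_0=(\theta_0,\tau(\theta_0))$.

**Assumption 1.** Near $\theta_0$, the score is $C^2$ in $\theta$, with uniformly bounded gradient and Hessian. Near $z_0$, $\Phi$ is $C^1$, $\partial_t\Phi<0$, and $\nabla\Phi_n\to\nabla\Phi$ uniformly.

**Assumption 2.** The pair $(E_\theta(Z),G_\theta(Z))$ has a density that is jointly continuous in $(\theta,t,g)$ for $(\theta,t)$ near $z_0$. The density $f$ of $E_{\theta_0}(Z)$ at $\tau(\theta_0)$ is positive.

These strengthen the assumptions of [2] mainly by regularity in $\theta$. The sign of $\partial_t\Phi$ expresses that raising the threshold shrinks the sets.

Let $\mu$ be the law of $G_{\theta_0}(Z)$ given $E_{\theta_0}(Z)=\tau(\theta_0)$, and define
$$v(g)=-\partial_\theta\Phi(z_0)-\partial_t\Phi(z_0)\,g,\qquad V=v(G),\quad G\sim\mu.$$
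This is the large-sample law of the `ConfTr` update found in [2]. Its mean is $u:=\mathbb EV=-\nabla L(\theta_0)$, because $\nabla\tau(\theta_0)=\int g\,d\mu$ [3].

**Assumption 3.** We have $u\ne0$. The set where the density of $V$ is positive is connected and contains $0$.

Thus $\theta_0$ is not stationary, but a single sample can push in any direction. Define
$$I=-\log\min_{\lambda\in\mathbb R^d}\mathbb Ee^{-\lambda\cdot V}\in(0,\infty),\qquad J=\begin{cases}I&\text{for ranking},\\1-e^{-I}&\text{for the threshold}.\end{cases}$$

Throughout, $m=m_n\to\infty$ and $m=O(\log n)$. We put $w=m/(nf)$ and $\varepsilon=w/2$, so both windows typically have width about $w$ and contain about $m$ samples. The step sizes are positive and deterministic, with $\sum_j\gamma_j=\infty$ and $\sup_j\gamma_j=o(w)$. This is the gradient-flow regime, and it includes every constant step $\gamma\le1/n$.

## 3 Analysis of `VR-ConfTr` on a Fixed Sample

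### 3.1 The Distance Travelled

Let $D_n=\sup_{j\ge0}|\theta_j-\theta_0|$ be the displacement over an infinite run.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold, and let $0<\kappa<J$.*

*(i) There is $r>0$ such that $\mathbb P\big(D_n\ge\min\{r,\ e^{(J-\kappa)m}/n\}\big)\to1$.*

*(ii) If $\limsup mJ/\log n<1$, then $\mathbb P\big(D_n\le e^{(J+\kappa)m}/n\big)\to1$.*

The main takeaway is a transition at $m=(\log n)/J$. If $m\sim c\log n$ and $cJ<1$, then $D_n=n^{cJ-1+o(1)}$, and no amount of training lowers $L$ by a non-vanishing amount. This happens even though $F(\theta_0)$ is a consistent estimator of $-\nabla L(\theta_0)$. If $cJ>1$, training leaves a ball of fixed radius.

### 3.2 The Number of Traps

A *trap* is a closed ball of radius at least $1/n$ on whose boundary $F$ points strictly inward. Let $N_n(r)$ be the largest number of disjoint traps in $B(\theta_0,r)$.

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold and $m/\log n\to c\in[0,\infty)$.*

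*(i) If $cJ<d$, then for each $\kappa>0$ and all sufficiently small $r>0$,*
$$\mathbb P\big(n^{d-cJ-\kappa}\le N_n(r)\le n^{d-cJ+\kappa}\big)\to1.$$

*(ii) If $cJ>d$, then $\mathbb P(N_n(r)=0)\to1$ for all sufficiently small $r>0$.*

Together, the theorems give three regimes.

| Window $m\sim c\log n$ | Traps near $\theta_0$ | Training from $\theta_0$ |
|---|---|---|
| $cJ<1$ | polynomially many | freezes |
| $1<cJ<d$ | polynomially many | escapes |
| $cJ>d$ | none | escapes |

**Discussion.** If $V$ were Gaussian, $I$ would equal $\frac12u^\top\mathrm{cov}(V)^{-1}u$. So $I$ plays the role of half the squared signal-to-noise ratio of the `ConfTr` gradient. Weaker population gradients require larger windows.

## 4 A Local Model of the Update

Subtract $\nabla\tau(\theta_0)\cdot(\theta-\theta_0)$ from all scores, and adjust $\Phi$ and $\Phi_n$ accordingly. This changes neither $F$ nor $V$. We may therefore assume that
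$$\int g\,d\mu=0,\qquad v(g)=u+\beta g\ \text{ with }\beta>0,\qquad|G_\theta|\le M.$$

For $z=(\theta_z,t_z)$, the *mark* of a sample $Z$ at $z$ is
$$(a,g)=\big((E_{\theta_z}(Z)-t_z)/w,\ G_{\theta_z}(Z)\big).$$
Let $\hat\rho_z$ put mass $1/m$ on the mark of each sample. Taylor's formula gives
$$E_{\theta_z+wx}(Z)=t_z+w\big(a+g\cdot x+O(w|x|^2)\big),\qquad G_{\theta_z+wx}(Z)=g+O(w|x|).\tag{2}$$
As $n\to\infty$ and $z\to z_0$, the density of $\mathbb E\hat\rho_z$ converges locally uniformly to that of $\rho_0=da\,\mu(dg)$.

A *profile* is a measure $\rho$ whose density $\rho'=d\rho/d\rho_0$ lies between two positive constants and equals $1$ for large $|a|$. Its cost is
$$\mathrm{Ent}(\rho)=\int(\rho'\log\rho'-\rho'+1)\,d\rho_0.$$
Its quantile $t(x)$, window $W(x)$ and update $b(x)$ are defined by
$$\int\big(1_{a+g\cdot x\le t(x)}-1_{a\le0}\big)\,d\rho=0,\qquad W(x)=\{|a+g\cdot x-t(x)|\le h(x)\},$$
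$$S(x)=\int_{W(x)}v\,d\rho,\qquad b(x)=S(x)/\rho(W(x)).$$
For the threshold, $h=1/2$. For ranking, $h(x)$ is determined by $\rho(W(x))=1$.

Each height $a+g\cdot x$ is $M$-Lipschitz, so $t$ is $M$-Lipschitz and $h$ is $2M$-Lipschitz. Both are bounded, because $\mu$ is centered and $\rho-\rho_0$ has finite total variation. Hence $b$ is bounded and Lipschitz. For $\rho_0$ we have $t\equiv0$ and $b\equiv u$.

Finally, define the *oncoming* marks
$$O^+=\{a\ge K,\ g\cdot u\le-\delta\},\qquad O^-=\{a\le-K,\ g\cdot u\ge\delta\}.\tag{3}$$
A trajectory moving in direction $u$ has not yet met these samples. The next result builds a trap out of them at the optimal cost.

**Proposition 4.1.** *For each $\kappa>0$ there is $\delta>0$ such that, for every $K$, some profile $\rho$ has the following properties.*

*(a) $\mathrm{Ent}(\rho)\le J+\kappa$, and $\rho=\rho_0$ outside $O^+\cup O^-$.*

*(b) The solution of $\dot x=b(x)$, $x(0)=0$, converges to a point $x_*$ near which $(x-x_*)\cdot b(x)\le-c|x-x_*|^2$ for some $c>0$.*

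To prove Theorem 3.1, we show that the trajectory is nearly straight at scales above $w$, so that oncoming samples can be resampled without changing its past. Each stretch of length $w$ then carries a risk of order $e^{-(J+o(1))m}$ of being trapped. Up to logarithms, a path of fixed length has $n$ such stretches, whereas a ball contains $n^d$ possible trap locations.

## 5 Concluding Remarks and Future Directions

On a fixed sample, the progress of `VR-ConfTr` is governed by a large-deviation rate, and the window needed to escape is $d$ times smaller than the window needed to remove all traps.

Our results are local and asymptotic in fixed dimension. They do not cover small fixed windows, including `ConfTr` itself ($m=1$), or steps larger than $w$, which may jump over traps. We conjecture that for $m\sim c\log n$, training follows the population gradient flow until $cJ(\theta)$ first falls below $1$. A proof would have to control samples that re-enter the window after a macroscopic time.

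## Appendix A: Proofs for Section 4

In the proofs, $c$ and $C$ denote positive constants that may change from line to line. Since $\mu$ has a bounded density and bounded support, a strip of width $s$ has $\mu$-measure $O(s)$. We use this repeatedly.

### Proof of Proposition 4.1

Let $\lambda_0\neq0$ be the minimizer defining $I$. Put $\Lambda_0=I$ for ranking and $\Lambda_0=0$ for the threshold, and let $y_0=\Lambda_0-\lambda_0\cdot v$. In both cases,
$$\int ve^{y_0}d\mu=0,\qquad\int(e^{y_0}-1)\,d\mu=\Lambda_0-J,\qquad\int(y_0e^{y_0}-e^{y_0}+1)\,d\mu=J.\tag{4}$$

**Construction.** Choose a point $g_*$ where $\mu$ has positive density, $y_0(g_*)=0$ and $g_*\cdot u\ne0$. For the threshold, take $g_*=-u/\beta$, so that $v(g_*)=0$. For ranking, $\int e^{y_0}d\mu=1$, so $y_0$ changes sign on the connected open set of positive density. The hyperplane $\{y_0=0\}$ therefore meets that set. It differs from $\{g\cdot u=0\}$, because $y_0(0)=I-\lambda_0\cdot u<0$ by Jensen's inequality. Hence $g_*$ exists.

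For $(\lambda,\Lambda)$ near $(\lambda_0,\Lambda_0)$, with $\Lambda=0$ for the threshold, put $y=\Lambda-\lambda\cdot v$. Let $g_1$ be the projection of $g_*$ onto $\{y=0\}$, and let $v_1=v(g_1)$. For the threshold, $v_1=0$. Let $\nu$ be uniform on a ball of small fixed radius around $g_1$, with covariance $\sigma^2\mathrm{Id}$.

For small $\delta,\zeta>0$, put $\Gamma=\{|g\cdot u|>\delta\}$, which contains the support of $\nu$. Let $\varphi=e^y$ on $\Gamma$ and $\varphi=1$ elsewhere. Define $\rho=\rho_1+\rho_2$ by
$$\rho_1=\big(\varphi(g)1_{|a|\le h_0}+1_{|a|>h_0}\big)\rho_0,\qquad\rho_2=Q\,1_{|a-h_0|\le\zeta}\,da\,\nu(dg).$$
The tilt in $\rho_1$ will cancel the drift, and the thin layer $\rho_2$ will supply a restoring force. The large constant $Q$ is chosen below, before $\delta$ and $\zeta$.

For the threshold, set $h_0=1/2$. For ranking, define $h_0$ by $2h_0\int\varphi\,d\mu+Q\zeta=1$. In both cases, $W(0)=\{|a|\le h_0\}$. With $\chi=(e^y-1)1_\Gamma+y1_{\Gamma^c}$, we require
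$$S(0)=2h_0\int v\varphi\,d\mu+Q\zeta v_1=0,\qquad\text{and, for ranking only,}\quad\int\chi\,d\mu=0.\tag{5}$$

At $\delta=\zeta=0$, these equations are solved by $(\lambda_0,\Lambda_0)$. Up to signs and ordering, their Jacobian there is the Gram matrix under $e^{y_0}\mu$ of $v$ (threshold) or $(1,v)$ (ranking), which is invertible. The equations and their Jacobian are continuous in all parameters. The implicit function theorem gives solutions converging to $(\lambda_0,\Lambda_0)$ as $\delta,\zeta\to0$. Then $h_0\to1/2$, and $\mathrm{Ent}(\rho)\to J$ by (4).

**The origin attracts.** For each $g$, the endpoints of the $a$-section of $W(x)$ lie within $4M|x|$ of $\pm h_0$. So $\rho_1(W(x))$ and $\int_{W(x)}v\,d\rho_1$ differ from their values at $0$ by $O(|x|)$, with a constant independent of $Q$. The same holds for $v_1\rho_2(W(x))$, since either $v_1=0$ or the total mass of the window is fixed.

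For $|x|\le\zeta/(4M)$, the section of the layer inside $W(x)$ has length $\zeta+t(x)+h(x)-h_0-g\cdot x$. Therefore
$$\int_{W(x)}(v-v_1)\,d\rho_2=-Q\beta\sigma^2x.$$
It follows that $S(x)=-Q\beta\sigma^2x+O(|x|)$. Fix $Q$ so large that $x\cdot S(x)\le-|x|^2$ on this ball.

**The origin can be reached from far away.** We claim that
$$\lambda\cdot S(x)\ge c\min\{|x|,1\}\qquad\text{whenever }\lambda\cdot x\le0.\tag{6}$$
Put $q=y\,d\rho_1/d\rho_0-\chi$, which vanishes for $g\notin\Gamma$. For $g\in\Gamma$, it equals $ye^y-e^y+1\ge0$ on $W(0)$, and $y-e^y+1\le0$ off $W(0)$. Now
$$\lambda\cdot S(x)=\Lambda\rho(W(x))-2h(x)\int\chi\,d\mu-\int_{W(x)}q\,d\rho_0-\int_{W(x)}y\,d\rho_2.$$
For either window, the first two terms do not depend on $x$. Subtracting the same identity at $x=0$ gives
$$\lambda\cdot S(x)=\int_{W(x)\triangle W(0)}|q|\,d\rho_0+\beta\lambda\cdot\int_{W(x)}(g-g_1)\,d\rho_2.\tag{7}$$

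Outside a set of $\mu$-measure at most $1/2$, we have $g\in\Gamma$, $|y|\ge c$ and $|t(x)-g\cdot x|\ge c|x|$. The last quantity is the distance between the centers of the sections of $W(x)$ and $W(0)$. So the first term of (7) is at least $c\min\{|x|,1\}$, uniformly in small $\delta$ and $\zeta$.

If $|x|\le1/(8M)$, the lower edge of the window does not meet the layer. For each $a$, the second integral then integrates $g-g_1$ against $\nu$ over a half-space $\{g\cdot x\le\text{const}\}$. By symmetry, the result is a nonpositive multiple of $x$. The second term is thus nonnegative when $\lambda\cdot x\le0$. If $|x|>1/(8M)$, that term is $O(Q\zeta)$, which is less than half the first term for small $\zeta$. This proves (6).

Let $x(s)$ solve $\dot x=b(x)$, with $x(0)$ a small negative multiple of $\lambda$. Then $x(s)\to0$ as $s\to\infty$. By (6), $\lambda\cdot x(s)\to-\infty$ as $s\to-\infty$. For large $|x|$, the window meets $\{|a|\le1\}$ only for $g$ in a strip of width $O(1/|x|)$, so $b(x)\to u$. Consequently $x(s)=su+o(|s|)$ as $s\to-\infty$.

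**Recentering.** Move the origin to $x(s)$ by the change of marks
$$a\mapsto a+g\cdot x(s)-t(x(s)).$$
This preserves $\rho_0$ and the cost, and it translates the field $b$. The perturbation $\rho-\rho_0$ was carried by $\{|a|\le1,\ g\in\Gamma\}$. Its new heights are $s\,g\cdot u+o(|s|)$, so it is carried by $O^+\cup O^-$ once $-s$ is large enough. ∎

### From profiles to samples

Call $z$ *anchored* if $|\hat\tau(\theta_z)-t_z|\le w/\sqrt m$, or if exactly $k$ scores at $\theta_z$ are at most $t_z$.

**Lemma A.1.** *Given a profile $\rho$ and $R,\kappa>0$, there are a finite family $\mathcal A$ of disjoint bounded sets of marks ("cells") and $\kappa'>0$ with the following property. If $n$ is large, $z$ is anchored and close to $z_0$, and*
$$\sum_{A\in\mathcal A}|\hat\rho_z(A)-\rho(A)|\le\kappa',\tag{8}$$
*then for all $|x|\le R$,*
$$\big|(\hat\tau(\theta_z+wx)-t_z)/w-t(x)\big|\le\kappa,\qquad|F(\theta_z+wx)-b(x)|\le\kappa.$$

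*Proof.* Suppose not. Taking ever finer partitions of ever larger boxes gives counterexamples with $n\to\infty$, $z\to z_0$, $x_n\to x$, and $\hat\rho_z\to\rho$ vaguely. Hyperplanes are $\rho$-null, so anchoring implies that $k+o(m)$ scores at $\theta_z$ are at most $t_z$. By (2), for fixed $s$, the number of scores at $\theta_z+wx_n$ that are at most $t_z+ws$ is
$$k+m\int(1_{a+g\cdot x\le s}-1_{a\le0})\,d\rho+o(m).$$
The integral is strictly increasing in $s$, so the rescaled quantile converges to $t(x)$. Counting marks in slabs around this quantile shows in the same way that the rescaled half-width converges to $h(x)$. The window average of $v$ then converges to $b(x)$, and so does $F$ by Assumption 1. This is a contradiction. ∎

**Corollary A.2.** *For the profile of Proposition 4.1, there are $\mathcal A$, $\kappa'$ and $R$ such that each cell lies in $O^+$, in $O^-$, or outside both, and the following holds under the hypotheses of Lemma A.1. The ball $B(\theta_z,Rw)$ contains a trap, and if an iterate comes within $w/\sqrt m$ of $\theta_z$, all later iterates stay in that ball.*

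*Proof.* Choose a closed ball $B(x_*,r)$ on which the inequality in (b) holds. Apply Lemma A.1 with $R$ large and $\kappa$ small, and refine the cells, which only strengthens (8). In the coordinate $x$, we then have $(x-x_*)\cdot F\le-c$ on the shell $r/2\le|x-x_*|\le r$. This gives a trap of radius $rw\ge1/n$.

The rescaled steps $\gamma_j/w$ tend to zero uniformly. A step from the shell therefore decreases $|x-x_*|$, and iterates cannot leave $B(x_*,r)$. By Grönwall's inequality, iterates starting near $0$ track the solution of $\dot x=b(x)$ during the finite time it needs to enter $B(x_*,r/2)$. ∎

**Poisson approximation.** Consider $N$ i.i.d. draws and finitely many disjoint sets of total probability $p$. Prescribe their counts, with total $s$. The ratio of the multinomial probability to the Poisson probability with the same means is
$$\frac{N!}{(N-s)!\,N^s}(1-p)^{N-s}e^{Np}=1+o(1)\qquad\text{if }(s+Np)^2=o(N).\tag{9}$$
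For independent Poisson counts with means $m(\rho_0(A)+o(1))$, Stirling's formula and Jensen's inequality give
$$\mathbb P\big(\text{each cell }A\text{ has count }\lfloor m\rho(A)\rfloor\big)\ge e^{-(\mathrm{Ent}(\rho)+o(1))m}.\tag{10}$$

## Appendix B: Proofs for Section 3

### B.1 Regularity of the sample

Fix a deterministic center $\theta_c\to\theta_0$. Whenever we discuss the iterates, $\theta_c=\theta_0$. We condition on $t_c=\hat\tau(\theta_c)$, on the sample attaining it, and on which other samples lie above and below it. Except with probability $O(e^{-c\sqrt n})$, we have $|t_c-\tau(\theta_c)|\le n^{-1/4}$, and we assume this.

The other samples are then independent, and their laws sum to a measure with density $1+O(n^{-1/4})$ relative to $nP$. Thus, for bounded $\psi$ with $nP(\psi\ne0)=O(m)$,
$$\mathbb E\exp\sum_i\psi(Z_i)\le\exp\Big(n\int(e^\psi-1)\,dP+o(m)\Big).\tag{11}$$

Fix $r_n\to0$ with $r_n/w\to\infty$ and $nr_n\le e^{(J+1)m}$. A *site* is a point of $n^{-1}\mathbb Z^{d+1}$ within distance $(M+2)r_n$ of $(\theta_c,t_c)$. There are at most $e^{C_0m}$ sites, where $C_0=(d+2)(J+1)$. The *site of* $\theta\in B(\theta_c,r_n)$ is the one nearest $(\theta,\hat\tau(\theta))$. It is anchored, since $\hat\tau$ is $M$-Lipschitz. An event is *likely* if it fails with probability $O(e^{-C_0m})$.

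**Lemma B.1.**

*(i) For some constant $H\ge2$, it is likely that every site has $\hat\rho_z\{|a|\le H-1\}>1$ and $\hat\rho_z\{|a|\le1\}\le H$. All windows in $B(\theta_c,r_n)$ then have half-width at most $Hw$ and at most $Hm$ samples.*

*(ii) Given $\kappa>0$ and small enough $\delta>0$, it is likely that at every site the set $\{|a|\le H+1,\ |g\cdot u|\le2\delta\}$ and each set $\{||a|-h|\le\delta\}$, $h\in\delta\mathbb Z\cap[0,H+1]$, have $\hat\rho_z$-mass at most $\kappa$.*

*(iii) Given $\mathcal A$ and $\kappa'$, call a site typical if (8) holds with $\rho=\rho_0$. There is $K_0$ such that, for every fixed $R$, the following is likely: the atypical sites within $Rw$ of any site can be covered by $K_0$ balls of radius $K_0w$.*

*Proof.* Apply (11) and Markov's inequality to multiples of the relevant indicators. For (i), the multiples $-1$ and $1$ give failure probability at most $e^{(C-cH)m}$ at each site. For (ii), the multiple $\log(1/\delta)$ gives $e^{(C-\kappa\log(1/\delta))m}$. A union bound proves both parts.

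For (iii), fix $N$ sites within $Rw$ of a given site, pairwise at least $K_0w$ apart. If all are atypical, then at the $l$-th site some cell has a mass error of sign $s_l$ and size at least $2\xi$, where $\xi=\kappa'/(2|\mathcal A|)$. Let $B_l$ be the set of sample values marked in that cell, so that $nP(B_l)\le Cm$.

Suppose two of the sites differ by $w(x,t)$. By (2), a sample in both of their sets has $|g\cdot x-t|\le C$. Since $|(x,t)|\ge K_0$, for large $K_0$ this is either impossible or confines $g$ to a strip of width $O(1/K_0)$. Hence $nP(B_l\cap B_{l'})\le Cm/K_0$, with $C$ independent of $R$.

Put $\psi=\vartheta\sum_ls_l1_{B_l}$, where $0<\vartheta\le1$. The assumed errors imply $\sum_i\psi(Z_i)-n\int\psi\,dP\ge\vartheta N\xi m$, while
$$n\int(e^\psi-1-\psi)\,dP\le Cm\big(N\vartheta^2+e^NN^2/K_0\big).$$
Take $\vartheta=\xi/(2C)$, enlarging $C$ if necessary, and $K_0\ge N+Ce^NN^2$. By (11), the errors have probability at most $\exp(-(N\xi^2/(4C)-2)m)$. There are at most $e^{C_0m}m^{O(1)}$ choices of sites, cells and signs. For large $N$, it is therefore likely that no such configuration exists. A maximal $K_0w$-separated set of atypical sites then gives the cover. ∎

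### B.2 The trajectory meets fresh samples

Call an iterate *active* if it precedes the first exit from $B(\theta_0,r_n)$. Put
$$\omega_j=(\theta_j,\hat\tau(\theta_j))/w,\qquad\mathcal C(\delta',K_1)=\{s(u,0)+e:\ s\ge0,\ |e|\le\delta's+K_1\}.$$

**Lemma B.2.** *For each $\delta'>0$ there is $K_1$ such that it is likely that $\omega_j-\omega_i\in\mathcal C(\delta',K_1)$ for all active $i\le j$.*

*Proof.* Define typical sites by applying Lemma A.1 to $\rho_0$, with a large radius and $\kappa=\delta'/6$. From an iterate with a typical site, run until the step sizes sum to $sw$ for some $s\in[1,2]$. This *free move* changes $\omega$ by $s(u,0)+e$, where $|e|\le\delta's/2$.

Divide the iterates from $i$ to $j$ into consecutive stretches. Each stretch ends when $\omega$ first reaches distance $R$ from its start, except that the last ends at $j$. By Lemma B.1(iii), the atypical sites of a stretch lie in $K_0$ balls of radius $K_0w$.

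Traverse a stretch as follows. At a typical site, make a free move. At an atypical site, choose a covering ball containing it, and skip to just after the last iterate of the stretch whose site is in that ball. Each ball is used at most once, and each skip changes $\omega$ by at most $2K_0+1$. A final incomplete free move changes it by $O(1)$.

The stretch therefore has displacement $s(u,0)+e$ with $|e|\le\delta's/2+K_1$, where $K_1$ does not depend on $R$. For large $R$, every stretch but the last has $K_1\le\delta's/2$. Summing over the stretches proves the lemma. ∎

Given a small $\delta>0$, put $\delta'=\min\{\delta,|u|\}/(4M+4)$ and take $K_1$ from Lemma B.2. Use $K=H+(M+2)(K_1+1)$ in (3), and let $O_z^\pm$ be the set of sample values whose mark at $z$ lies in $O^\pm$. Since $\mu$ is centered, Assumption 2 gives $P(O_z^\pm)\ge c$.

Let $\mathcal F_z$ record which samples lie in $O_z^+$, which lie in $O_z^-$, and the values of all the others. Let $\mathsf A_z$ be the event that both of the following hold:

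- The site $z$ is the site of some active iterate $j$ such that, for all $i\le j$, the window at $\theta_i$ has half-width at most $Hw$ and $z/w-\omega_i\in\mathcal C(\delta',K_1+1)$.
- The number of samples in each $O_z^\pm$ is within a factor $1\pm n^{-1/5}$ of $nP(O_z^\pm)$.

By Lemmas B.1 and B.2 and Hoeffding's inequality, it is likely that $\mathsf A_z$ holds at the site of every active iterate.

**Lemma B.3.** *The event $\mathsf A_z$ is $\mathcal F_z$-measurable. On this event, given $\mathcal F_z$, the samples in $O_z^\pm$ are independent with laws $P(\cdot\mid O_z^\pm)$.*

*Proof.* Suppose $\mathsf A_z$ holds, and write $z/w-\omega_i=s(u,0)+e$ for $i\le j$. By (2), every possible sample value $Z\in O_z^+$ satisfies
$$\frac{E_{\theta_i}(Z)-\hat\tau(\theta_i)}{w}\ge K+\delta s-(M+1)|e|-O\big(r_n(s+1)\big)>H.$$
Likewise, values in $O_z^-$ give a ratio below $-H$.

Replace the samples in $O_z^\pm$ by arbitrary values in the same sets. By induction on $i\le j$, the iterate, the quantile and the window are all unchanged, so $\mathsf A_z$ still holds. This proves measurability. The case $i=0$ shows that each of $O_z^\pm$ lies on one side of $t_c$ at $\theta_0$. The initial conditioning therefore imposes no further restriction on these samples. ∎

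### B.3 Proof of Theorem 3.1(ii)

We may assume that $\kappa<1$ is small enough that $r_n=e^{(J+\kappa)m}/n\to0$. Take $\delta$ from Proposition 4.1 for the cost $J+\kappa/2$, decreasing it if necessary. Then take $K$ from Section B.2, the corresponding profile $\rho$, and $\mathcal A,\kappa'$ from Corollary A.2.

Let $\mathsf G_z\in\mathcal F_z$ be the event that the cells outside $O^+\cup O^-$ contribute at most $\kappa'/2$ to (8). Let $\mathsf T_z$ be the event that every other cell $A$ contains exactly $\lfloor m\rho(A)\rfloor$ marks. By Lemma B.3, (9) and (10),
$$\mathbb P(\mathsf T_z\mid\mathcal F_z)\ge e^{-(J+\kappa/2+o(1))m}\qquad\text{on }\mathsf A_z.$$

On $\mathsf A_z\cap\mathsf G_z\cap\mathsf T_z$, Corollary A.2 keeps all later iterates within $O(w)$ of $\theta_z$. Any two sites where this event occurs are therefore $O(w)$ apart, so there are at most $O(m^{d+1})$ of them. Taking expectations gives
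$$\sum_z\mathbb P(\mathsf A_z\cap\mathsf G_z)\le e^{(J+\kappa/2+o(1))m}.\tag{12}$$

Now apply Lemma B.1(iii) with $\mathcal A$ and $\kappa'/2$. Typical sites satisfy $\mathsf G_z$, since $\rho=\rho_0$ outside $O^+\cup O^-$. The covering balls have total diameter at most $2K_0^2w$. Hence, for large $R$, every run of active iterates that moves a distance $Rw$ includes a typical site.

On the likely events, $D_n>r_n$ thus forces at least $c\,r_n/w=e^{(J+\kappa-o(1))m}$ distinct sites to satisfy $\mathsf A_z\cap\mathsf G_z$. By (12) and Markov's inequality, this has probability tending to zero. ∎

### B.4 Proof of Theorem 3.1(i)

Call $\theta$ *stalling* if $\lambda_0\cdot F(\theta)\le1/m$. Since $\sum_j\gamma_j=\infty$, a trajectory that stays in $B(\theta_0,r_n)$ must contain a stalling iterate.

**The cost of stalling at one site.** Fix $\xi>0$. Apply Lemma B.1(ii) with tolerance $\xi$ and a small $\delta$ such that $1/(2\delta)$ is an integer. For a site $z$ and $h\in\delta\mathbb Z\cap[0,H+1]$, define
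$$\Psi_{z,h}=\int y_0(g)\,1\{|a|\le h,\ |g\cdot u|>2\delta\}\,d\hat\rho_z.$$
For the threshold, we use only $h=1/2$.

Suppose the likely events hold and $\theta$ is stalling, with site $z$. The sum of $y_0$ over its window is then at least $(\Lambda_0-o(1))m$. Round the rescaled half-width to the nearest grid value $h$, and discard the marks with $|g\cdot u|\le2\delta$. This affects at most $2\xi m$ samples, so $\Psi_{z,h}\ge\Lambda_0-C\xi$.

By (4), $2h\int(e^{y_0}-1)\,d\mu=\Lambda_0-J$ for both windows. For small $\delta$, (11) therefore gives
$$\mathbb P(\Psi_{z,h}\ge\Lambda_0-C\xi)\le e^{-(J-C'\xi)m},\tag{13}$$
where $C$ and $C'$ do not depend on $\xi$.

**Only visited sites matter.** Let $R$ be a large constant, and let $\theta_j$ be an active stalling iterate with site $z$. If $|\omega_j-\omega_0|\le R$, then $z$ is one of $O(m^{d+1})$ fixed sites, and (13) applies directly.

Otherwise, choose $i<j$ with $R\le|\omega_j-\omega_i|\le R+1$, and let $z'$ be the site of $\theta_i$. On the likely events, $\mathsf A_{z'}$ holds and
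$$(z-z')/w=s(u,0)+e\in\mathcal C(\delta',K_1+1),\qquad R-1\le|z-z'|/w\le R+2.\tag{14}$$

Consider any fixed pair of sites satisfying (14). A sample value with $|a|\le H+1$ and $g\cdot u<-2\delta$ at $z$ has, at $z'$, gradient $g+o(1)$ and height at least
$$-H-1+2\delta s-(M+1)|e|-o(1).$$
This exceeds $K$ when $R$, and hence $s$, is large. The case $g\cdot u>2\delta$ is symmetric. Thus every sample value that can contribute to $\Psi_{z,h}$ lies in $O_{z'}^+\cup O_{z'}^-$. By Lemma B.3 and the count condition in $\mathsf A_{z'}$, the proof of (13) applies conditionally on $\mathcal F_{z'}$ on this event.

For each $z'$ there are $O(m^{d+1})$ choices of $(z,h)$. Hence
$$\mathbb P(D_n\le r_n)\le O(e^{-C_0m})+Cm^{d+1}\Big(1+\sum_{z'}\mathbb P(\mathsf A_{z'})\Big)e^{-(J-C'\xi)m}.$$

By Lemma B.2, active iterates whose projections onto $u/|u|$ differ by at most $w$ are $O(w)$ apart. It is therefore likely that only $O(m^{d+1}r_n/w)$ sites are visited. The unlikely event adds $O(1)$ to the expected number, which bounds $\sum_{z'}\mathbb P(\mathsf A_{z'})$. Taking $\xi$ small, we obtain for large $n$
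$$\mathbb P(D_n\le r_n)\le nr_n\,e^{-(J-\kappa/2)m}.\tag{15}$$

**A fixed radius.** If (i) failed for every $r$, we could find $n_l\to\infty$ with $w\le l^{-2}$ such that, for $r_{n_l}=\min\{1/l,\ e^{(J-\kappa)m}/n_l\}$, the left side of (15) exceeds $e^{-\kappa m/2}$. These radii satisfy the conditions of Section B.1, which contradicts (15). ∎

### B.5 Proof of Theorem 3.2

**Upper bounds.** Fix $\xi>0$. For any $\theta_c\to\theta_0$, apply (13) with $r_n=mw$ and a smaller tolerance. For large $n$, the probability that $B(\theta_c,1/n)$ contains a stalling point is at most $e^{-(J-\xi)m}$. This bound holds uniformly over $\theta_c\in B(\theta_0,r)$ for some $r>0$, since otherwise some sequence $\theta_c\to\theta_0$ would violate it.

The point of a trap that maximizes $\lambda_0\cdot\theta$ is stalling. A ball of radius $1/n$ meets only $O(1)$ disjoint traps. Covering $B(\theta_0,r)$ by such balls gives
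$$\mathbb EN_n(r)\le Cn^de^{-(J-\xi)m}.$$
Markov's inequality proves (ii) and the upper bound in (i).

**Lower bound.** We now use the unconditioned sample. Fix a small $\xi\in(0,1/4)$, a profile from Proposition 4.1 of cost at most $J+\xi$, and cells from Corollary A.2. Let $\Theta$ be a grid of mesh $n^{-1+\xi}$ in $B(\theta_0,n^{-\xi})$, and let $U=\{t:|t-\tau(\theta_0)|\le n^{-\xi/2}\}$.

For $z=(\theta,t)\in\Theta\times U$, define two events:

- $\mathsf R_z$: exactly $k$ scores at $\theta$ are at most $t$.
- $\mathsf T_z$: every cell $A$ has exactly $\lfloor m\rho(A)\rfloor$ marks.

Together they give a trap within $O(w)$ of $\theta$, and traps from different grid points are disjoint. Let $\pi_z$ be the probability of $\mathsf T_z$ for a Poisson sample of intensity $nP$. By (10), $\pi_z\ge\pi:=e^{-(J+2\xi)m}$. Define
$$\Xi_\theta=n\int_U1_{\mathsf R_z}\frac{1_{\mathsf T_z}}{\pi_z}\,dt,\qquad\Xi_\theta^0=n\int_U1_{\mathsf R_z}\,dt.$$
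The variable $\Xi_\theta^0/n$ is the length of the part of the $k$-th spacing that lies in $U$. Spacings of uniform order statistics have law $\mathrm{Beta}(1,n)$. Hence $f\Xi_\theta^0$ converges in law to $\mathrm{Exp}(1)$, and $\mathbb P(\Xi_\theta^0>s)\le e^{-cs}$, both uniformly in $\theta$.

We claim that, uniformly over distinct $\theta,\theta'\in\Theta$,
$$\mathbb E\big[(\Xi_\theta-\Xi_\theta^0)(\Xi_{\theta'}-\Xi_{\theta'}^0)\big]\le o(1).\tag{16}$$

Fix $z=(\theta,t)$ and $z'=(\theta',t')$, and put $\Delta=\theta'-\theta$. Split the samples into four classes by the signs of $E_\theta-t$ and $E_{\theta'}-t'$. The two classes with opposite signs have total probability at least $c|\Delta|$. Indeed, $|g\cdot\Delta-(t'-t)|\ge c|\Delta|$ on a set of $\mu$-measure at least $1/2$, and each such $g$ produces opposite signs on an interval of scores of length at least $c|\Delta|/2$. The other two classes have probability bounded below.

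By Bernstein's inequality, each class count differs from its mean $\bar N$ by at most $(1+\sqrt{\bar N})\log^2n$, except with probability smaller than any power of $n$. On $\mathsf R_z\cap\mathsf R_{z'}$, the two classes with opposite signs have equal counts. Outside the exceptional event, all four counts are then at least $cn^\xi$ and within a factor $1+O(n^{-\xi/3})$ of their means.

Condition on the class labels, which determine $\mathsf R_z$ and $\mathsf R_{z'}$. Apply (9) within each class to the common refinement of the cells at $z$ and $z'$. Since $mn^{-\xi/3}\to0$, the conditional probabilities of $\mathsf T_z$, $\mathsf T_{z'}$ and $\mathsf T_z\cap\mathsf T_{z'}$ equal their Poisson values times $1+o(1)$.

It remains to compare the Poisson values. By (2), the sample values marked in cells at both points have total intensity
$$q\le Cm\big(w/|\Delta|+|\Delta|\big)=o(1).$$
Given the Poisson points in this overlap, $\mathsf T_z$ and $\mathsf T_{z'}$ are independent. If there are $l$ such points, the Poisson mass function bounds the two conditional probabilities by $e^qC^l\pi_z$ and $e^qC^l\pi_{z'}$, because each prescribed count is at most $C$ times its mean. Averaging over $l$ bounds the joint Poisson probability by
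$$\pi_z\pi_{z'}e^{2q+q(C^2-1)}=(1+o(1))\pi_z\pi_{z'}.$$
Expanding the product in (16) and integrating over $t,t'$ bounds it by $o(1)\,\mathbb E[\Xi_\theta^0\Xi_{\theta'}^0]+o(1)$. The exceptional event is negligible because $1/\pi$ is at most polynomial in $n$. This proves (16).

The same argument with two classes gives $\mathbb E\Xi_\theta=O(1)$. Since $\Xi_\theta\le\Xi_\theta^0/\pi$, the exponential tail of $\Xi^0_\theta$ gives $\mathbb E\Xi_\theta^2=O(\pi^{-1}\log^2n)$. Under the hypothesis of (i), $\pi|\Theta|$ grows like a positive power of $n$ when $\xi$ is small. Together with (16), this shows that
$$|\Theta|^{-1}\sum_{\theta\in\Theta}(\Xi_\theta-\Xi_\theta^0)\to0\qquad\text{in }L^2.$$

If the average of $\Xi_\theta^0$ is below $s$, at least half of its terms are below $2s$. By Markov's inequality, this has probability at most $O(s)+o(1)$. Hence the average of $\Xi_\theta$ exceeds $1/\log n$ with probability tending to one. Also, $\max_\theta\Xi_\theta\le\pi^{-1}\log^2n$ with probability tending to one. At least $\pi|\Theta|/\log^3n$ grid points then have $\Xi_\theta>0$, so
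$$N_n(r)\ge n^{d(1-2\xi)-o(1)}\,e^{-(J+2\xi)m}.$$
Taking $\xi$ small completes the proof. ∎
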